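# Near-Minimal Database Repair for Conditional Independence: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to obtain a fair classifier is to edit its training data until a saturated conditional independence (CI) holds. Salimi, Rodriguez, Howe and Suciu posed the problem of doing so with the fewest insertions and deletions. Their repair theorem reduces the case of one CI to an NP-hard problem on multivalued dependencies, and they left the case of several CIs open. We show that this reduction can make linearly many edits where one suffices, and we replace it by a classification of all sets of saturated CIs. If the set is *hierarchical*, a condition testable in polynomial time, then $N$ tuples can be repaired within a factor $1+\varepsilon$ of the minimum in deterministic time $2^{\mathrm{poly}(1/\varepsilon)}N^{O(1)}$. For every other set, minimal repair is APX-hard. The same dichotomy holds for multivalued dependencies. For one CI with a binary label, the setting of the original application, we compute an exactly minimal repair in linear time.

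## 1 Introduction

In 2016, ProPublica examined the risk scores assigned to defendants in a Florida county. It reported that black defendants who did not reoffend were rated high-risk far more often than white defendants who did not [10]. Cases like this have drawn attention to the records from which predictors are learned, and to the possibility of correcting them before training.

Salimi, Rodriguez, Howe and Suciu [15] turned this into a database problem. Their fairness condition asks that the label be independent of the protected and inadmissible attributes, given the admissible ones. Their system, Capuchin, enforces this CI by inserting and deleting tuples. Its central repair theorem [15, Theorem 4.4] states that a minimal repair is obtained by numbering duplicate tuples and then minimally repairing a multivalued dependency (MVD). The output does satisfy the CI, but it can be far from minimal.

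**Example 1.1.** A college has two departments. The second has a single applicant. In the first, the counts are as follows.

| | Rejected | Admitted |
|---|---|---|
| Group 1 | $4n+1$ | $2n$ |
| Group 2 | $2n$ | $n$ |

Deleting one tuple makes admission independent of group, given department. The MVD reduction can only produce admission rates $0$, $1/2$ and $1$, and it makes at least $2n$ edits (Proposition 2.1).

Later work does not close this gap. OTClean [13] repairs a distribution by optimal transport, using an alternating method with a convergence guarantee. Approximation schemes for low-rank matrices [2, 7] handle one CI when the data has no duplicates, or when the repaired counts may be arbitrary reals. For functional dependencies there are dichotomies that separate the tractable constraint sets from the intractable ones [9, 11]. We know of no approximation scheme for the integer problem of [15], and no such dichotomy for CIs or MVDs.

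| Constraints | Data | Earlier work | This paper |
|---|---|---|---|
| One CI, binary label | Bags | MaxSAT and factorization heuristics [15] | Exact, linear time |
| One CI | Sets | Randomized efficient scheme, deterministic time $N^{\mathrm{poly}(1/\varepsilon)}$ [2, 7] | Deterministic efficient scheme |
| One CI | Bags | Scheme for the real relaxation [2] | Deterministic efficient scheme |
| Any set of saturated CIs | Both | Left open in [15] | Efficient scheme or APX-hard |

*Table 1: Guarantees for minimal repair. A scheme is efficient if the exponent of $N$ does not depend on $\varepsilon$.*

Our contributions are these.

- We define hierarchical sets of CIs and show how to recognize them.
- We give a deterministic efficient approximation scheme for every hierarchical set. Its output has integer multiplicities and satisfies all the CIs exactly.
- We prove that minimal repair is APX-hard for every other set.
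- We solve the problem exactly in linear time for one CI with a binary label.

Section 2 gives background, and Section 3 introduces hierarchical sets. Section 4 states the main theorem and the steps leading to it. Section 5 discusses its scope. Proofs are in the Appendix.

## 2 Preliminaries

Attributes are written in upper case, and sets of attributes in boldface. The set $\mathbf V$ of all attributes is fixed. Their finite domains are part of the input. A *bag* is a table $B:Dom(\mathbf V)\to\mathbb N=\{0,1,\dots\}$. We write $\|\cdot\|$ for the entrywise $\ell_1$ norm. Thus $N=\|B\|\geq 1$ is the number of input tuples, and $\|B-B'\|$ is the number of insertions and deletions needed to turn $B$ into $B'$.

A *saturated CI* $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ is given by a partition of $\mathbf V$ into two nonempty *sides* $\mathbf X,\mathbf Y$ and a possibly empty *conditioning set* $\mathbf Z$. The empirical distribution of $B$ satisfies it exactly when

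$$B(\mathbf x,\mathbf y,\mathbf z)\,B(\mathbf x',\mathbf y',\mathbf z)=B(\mathbf x,\mathbf y',\mathbf z)\,B(\mathbf x',\mathbf y,\mathbf z)\tag{1}$$

for all values. Equivalently, each matrix $B(\cdot,\cdot,\mathbf z)$ has rank at most one. For a $0/1$ table, (1) is the MVD $\mathbf Z\twoheadrightarrow\mathbf X$.

We treat two settings together. Under *bag semantics*, multiplicities range over $\mathbb M=\mathbb N$. Under *set semantics*, they range over $\mathbb M=\{0,1\}$. Let $\Gamma$ be a set of saturated CIs. A *repair* of $B$ is an $\mathbb M$-valued table $B'$ that satisfies (1) for every CI in $\Gamma$. Its *cost* is $\|B-B'\|$. It is *minimal* if it attains the least possible cost, $\mathrm{opt}(B)$.

The zero table is allowed as a repair, so $\mathrm{opt}(B)\le N$. It can always be improved by keeping one input tuple. Discarding all tuples that have a given value of an attribute preserves (1). We may therefore restrict each domain to the at most $N$ values that occur in $B$.

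### 2.1 Background on Repair for Fairness

Let $Y$ be the label, $\mathbf A$ the admissible attributes, and $\mathbf I$ the remaining attributes, including the protected one. Salimi et al. derive their fairness guarantee from the CI $(Y\perp\mathbf I\mid\mathbf A)$ [15, Corollary 3.8]. Our concern is the cost of enforcing it.

**The MVD reduction.** To enforce $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$, the method of [15] numbers the copies of each tuple with a new attribute $K$. It then repairs the MVD $\mathbf Z\twoheadrightarrow K\mathbf X$ and drops $K$.

**Proposition 2.1.** *The bag of Example 1.1 has $N=9n+2$ and $\mathrm{opt}(B)=1$. Every output of the MVD reduction has cost at least $2n$, whichever side $K$ is attached to.*

Definition 4.2 of [15] divides the multiplicities of each bag by their greatest common divisor. We count edits on the bags themselves, as in Section 4.3 of [15]. The proposition holds under both conventions.

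### 2.2 Background on Approximation

**Rank-one approximation.** Under set semantics, repair for one CI is binary rank-one approximation. Ban et al. [2] and Fomin et al. [7] gave approximation schemes for it. Ban et al. also gave one for real matrices in the $\ell_1$ norm. The real optimum does not approximate the integer one. For instance, the matrix with rows $(n+1,n)$ and $(n,n-1)$ is within $1/(n+1)$ of a real rank-one matrix, but at distance at least $1$ from every integer one.

**Hardness results.** We use two published theorems.

- **(H1)** Given a $0/1$ matrix $M$, it is NP-hard to minimize $\|M-uv^{\mathsf T}\|$ over $0/1$ vectors $u,v$ [8].
- **(H2)** For some $\varepsilon_1>0$, it is NP-hard to approximate minimum vertex cover within $1+\varepsilon_1$ in graphs of maximum degree three [1].

## 3 Defining and Testing Hierarchical Constraints

### 3.1 Hierarchical Sets of CIs

**Definition 3.1.** A CI $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ *splits* a set $\mathbf W\subseteq\mathbf V$ if $\mathbf W$ is disjoint from $\mathbf Z$ and meets both $\mathbf X$ and $\mathbf Y$. A set is *split* if some CI in $\Gamma$ splits it. We call $\Gamma$ *hierarchical* if the union of any two split sets is split.

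**Example 3.2.** The set
$$\{(ABC\perp DEF),\ (A\perp CDEF\mid B),\ (D\perp ABCF\mid E)\}$$
describes two independent Markov chains of length three. It is hierarchical, by Lemma 3.4 below. A Markov chain of length four is described by $\{(A\perp CD\mid B),\ (AB\perp D\mid C)\}$. This set is not hierarchical, because $ACD$ and $ABD$ are split and their union is not.

For fairness constraints the condition has a simple meaning. Suppose that there are labels $Y_1,\dots,Y_k$, and that each $Y_i$ has its own set $\mathbf A_i$ of admissible non-label attributes. Treating all other attributes as inadmissible for $Y_i$ gives the CI
$$\varphi_i=\big(Y_i\perp \mathbf V\setminus(\mathbf A_i\cup\{Y_i\})\mid\mathbf A_i\big).$$

**Proposition 3.3.** *If the conditioning sets of $\Gamma$ form a chain under inclusion, then $\Gamma$ is hierarchical. In particular, a single CI is hierarchical. The set $\{\varphi_1,\dots,\varphi_k\}$ is hierarchical if and only if the sets $\mathbf A_i$ form a chain.*

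### 3.2 Testing the Condition

Restrict a CI to $\mathbf W\subseteq\mathbf V$ by intersecting its three parts with $\mathbf W$. If a side becomes empty, (1) holds trivially. Let $\mathcal C(\mathbf W)$ be the class of $\mathbb M$-valued tables on $Dom(\mathbf W)$ that satisfy the restrictions of all CIs in $\Gamma$. Then $\mathcal C(\mathbf V)$ is the class of repairs, and $\mathcal C(\emptyset)=\mathbb M$.

Call $A\in\mathbf W$ a *pivot* of $\mathbf W$ if it belongs to no split subset of $\mathbf W$. For tables on disjoint sets of attributes, write $(u\otimes v)(t_1,t_2)=u(t_1)v(t_2)$.

**Lemma 3.4.**

1. *Suppose $(\mathbf X\perp\mathbf Y\mid\mathbf Z)\in\Gamma$ splits $\mathbf W$, and put $\mathbf W_1=\mathbf W\cap\mathbf X$ and $\mathbf W_2=\mathbf W\cap\mathbf Y$. Then $\mathcal C(\mathbf W)=\{u\otimes v: u\in\mathcal C(\mathbf W_1),\ v\in\mathcal C(\mathbf W_2)\}$.*
2. *Suppose $A$ is a pivot of $\mathbf W$. A table lies in $\mathcal C(\mathbf W)$ if and only if each of its slices $A=a$ lies in $\mathcal C(\mathbf W\setminus\{A\})$.*
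3. *Starting from $\mathbf V$, divide sets as in (1) or remove pivots, in any order, for as long as possible. Only empty sets remain if and only if $\Gamma$ is hierarchical. This test takes time polynomial in $|\mathbf V|$ and $|\Gamma|$.*

The recursion has the same shape as the evaluation of hierarchical queries [6] and as factorization over f-trees [12], which explains our choice of name.

## 4 Repairing Training Data at Near-Minimal Cost

### 4.1 Minimal Repair for a Set of CIs

**Theorem 4.1 (Main theorem).** *Fix a nonempty set $\Gamma$ of saturated CIs. The following hold under both bag and set semantics.*

- *(a) If $\Gamma$ is hierarchical, a deterministic algorithm, given $B$ and $\varepsilon\in(0,1]$, computes a repair of cost at most $(1+\varepsilon)\,\mathrm{opt}(B)$ in time $2^{\mathrm{poly}(1/\varepsilon)}N^{O(1)}$.*
- *(b) If $\Gamma$ is not hierarchical, it is NP-hard to compute a repair of cost at most $(1+\varepsilon_0)\,\mathrm{opt}(B)$. The constant $\varepsilon_0>0$ does not depend on $\Gamma$.*
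- *(c) In either case, computing a minimal repair is NP-hard.*

The constants in (a) depend only on $\Gamma$. For a single CI they are absolute, since each of its three parts can be treated as one attribute. Together with Proposition 3.3, the theorem settles the case of several labels.

**Corollary 4.2.** *Assume $\mathrm P\neq\mathrm{NP}$. Minimal repair for $\{\varphi_1,\dots,\varphi_k\}$ has a polynomial-time approximation scheme if and only if the admissible sets form a chain.*

### 4.2 Repair via Recursive Fitting

To follow the recursion of Lemma 3.4, we solve a more general problem. An *objective* on a finite set $I$ is a function
$$F(x)=\sum_{j=1}^n\|m_j-w_jx\|,\qquad x\in\mathbb R^I,$$
given by *targets* $m_j\in\mathbb Q_{\ge0}^I$ and *weights* $w_j\in\mathbb Q_{\ge0}$. From now on, accuracy parameters are reciprocals of positive integers.

**Definition 4.3.** A *fitting scheme* for $\mathbf W$ is a deterministic algorithm that takes an objective $F$ on $Dom(\mathbf W)$, written out in $\ell$ bits, an integer $H\ge1$ and an accuracy $\varepsilon$. In time $2^{\mathrm{poly}(1/\varepsilon)}(\ell+H)^{O(1)}$ it returns $x\in\mathcal C(\mathbf W)$ such that
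$$F(x)\le(1+\varepsilon)F(u)\quad\text{for all }u\in\mathcal C(\mathbf W)\text{ with }\|u\|\le H.$$

The difficult case is a product $u\otimes v$. The function $x\mapsto F(x\otimes v)$ is an objective with known targets, but its weights depend on the unknown factor $v$. The next lemma replaces it by a short list of objectives, computed without the weights.

**Lemma 4.4.** *Suppose we are given targets $m_1,\dots,m_n$, an integer $L\ge1$, an accuracy $\gamma$, and a rational $\rho$ with $0<\rho\le\sum_j\|m_j\|$. In deterministic time $2^{\mathrm{poly}(1/\gamma)}$ times a polynomial in the input length, we can compute a list of objectives with the following property.*

*Let $F$ be any objective with these targets. Let $u$ satisfy $\|u\|=L$ and $F(u)\le\min\{\rho,(1-\gamma)F(0)\}$. Then some $G$ in the list satisfies, for all $x\in\mathbb R^I$,*
$$G(x)\le(1+\gamma^2/80)\,G(u)\quad\Longrightarrow\quad F(x)\le F(u)+\gamma\rho.$$

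The conclusion holds for all $x$ at once. We may therefore minimize $G$ over a constrained class of integer tables, and do so only approximately.

Recovering one factor from a guessed sample is the strategy of [2, 7]. Samples that preserve the comparison between candidate solutions are the *stable coresets* of Carmel and Krauthgamer [3], who also obtained dimension-free bounds through Hilbert space [4]. Our sampling step is a weighted version of that idea, derandomized by two-point sampling [5]. The additional observation is that each unknown weight is determined by the norm of its target, up to the fitting error. Only $\mathrm{poly}(1/\gamma)$ values of each sampled weight then need to be tried.

**Proposition 4.5.** *If $\Gamma$ is hierarchical, then every $\mathbf W\subseteq\mathbf V$ has a fitting scheme.*

### 4.3 Reducing Vertex Cover to Minimal Repair

A single construction covers all the remaining constraint sets. It encodes a graph with each edge subdivided twice, a device due to Poljak [14], in such a way that insertions give no advantage over deletions. Write $\tau(G)$ for the size of a minimum vertex cover.

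**Proposition 4.6.** *Suppose $\Gamma$ is not hierarchical. From a graph $G$ with edge set $E$, one can construct in polynomial time a duplicate-free $B$ with $\mathrm{opt}(B)=|E|+\tau(G)$ under both semantics. Any repair of cost $k$ yields, in polynomial time, a vertex cover of size at most $k-|E|$.*

### 4.4 Exact Repair for Binary Labels

The hardness in Theorem 4.1(c) uses large domains on both sides of a CI. The applications in [15] have a binary label, and there no approximation is needed.

**Theorem 4.7.** *Let $\Gamma=\{(\mathbf X\perp Y\mid\mathbf Z)\}$ with $|Dom(Y)|=2$. Given the nonzero counts of $B$, grouped by $\mathbf Z$ and $\mathbf X$, a minimal bag repair can be computed with $O(N)$ operations on $O(\log N)$-bit integers.*

## 5 Discussion

**Dependence on $\varepsilon$.** Since $\mathrm{opt}(B)$ is an integer at most $N$, taking $\varepsilon=1/(N+1)$ gives a minimal repair. By Theorem 4.1(c), the dependence on $1/\varepsilon$ cannot be polynomial unless $\mathrm P=\mathrm{NP}$. It cannot be $2^{(1/\varepsilon)^{o(1)}}$ under the Exponential Time Hypothesis.

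**Unsaturated CIs.** Under bag semantics, our results for one CI do not need saturation. Summing out the attributes outside the CI does not increase distances, and each edit of the marginal bag can be realized by one edit of the full bag. This covers the weaker fairness condition of [15, Corollary 3.8(a)] as well.

**Scalability.** The scheme of Theorem 4.1(a) has very large constants and is meant as a complexity result. The algorithm of Theorem 4.7 needs only sorting and a sweep. We report no experiments. All running times count duplicates in $N$, as does the reduction of [15].

## 6 Conclusions and Future Work

Unless $\mathrm P=\mathrm{NP}$, a set of saturated CIs admits a polynomial-time approximation scheme for minimal repair exactly when its split sets are closed under union. For one CI with a binary label, minimal repair takes linear time. We leave open which non-hierarchical sets admit a constant-factor approximation, and how the classification changes when some attributes have bounded domains.

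## 7 Appendix

### 7.1 Additional Background

**Integer factors.** An $\mathbb M$-valued matrix of rank one equals $uv^{\mathsf T}$ for some $\mathbb M$-valued vectors $u,v$. To see this, let $u$ be a nonzero column divided by the greatest common divisor of its entries. Every column equals $v_ju$ for a rational $v_j\ge0$, and $v_j$ is an integer by Bézout's identity. If the matrix is $0/1$, so are $u$ and $v$.

### 7.2 Proofs

**Proof of Proposition 2.1.** The matrix in Example 1.1 has determinant $n\neq0$, and lowering its first entry by one gives rank one. So $\mathrm{opt}(B)=1$. Because of the second department, both $B$ and this repair have multiplicities with greatest common divisor $1$.

In a set satisfying $\mathbf Z\twoheadrightarrow K\mathbf X$, each slice $\mathbf Z=\mathbf z$ is a product of a set of pairs $(k,\mathbf x)$ and a set of values $\mathbf y$. After $K$ is dropped, the nonzero entries within each row are therefore equal. The first row becomes $(c,c)$, $(c,0)$ or $(0,c)$ for some $c\geq0$. Each of these is at distance at least $2n$ from $(4n+1,2n)$. The matrix is symmetric, so attaching $K$ to the other side gives the same bound. ∎

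**Proof of Proposition 3.3.** Let $\mathbf U$ and $\mathbf U'$ be split by CIs with conditioning sets $\mathbf Z\subseteq\mathbf Z'$, respectively. Then $\mathbf U\cup\mathbf U'$ avoids $\mathbf Z$ and meets both sides of the first CI, so it is split.

For the converse, let $\mathbf A_i$ and $\mathbf A_j$ be incomparable. Then $\varphi_i$ splits $\{Y_i\}\cup(\mathbf A_j\setminus\mathbf A_i)$, and $\varphi_j$ splits $\{Y_j\}\cup(\mathbf A_i\setminus\mathbf A_j)$. The union meets both $\mathbf A_i$ and $\mathbf A_j$, so neither CI splits it. It contains no other label, so no other CI splits it. ∎

**Proof of Lemma 3.4.** *Part 1.* Each instance of equation (1) for $u\otimes v$ is the product of an instance for $u$ and an instance for $v$. This gives one inclusion.

Conversely, let $T\in\mathcal C(\mathbf W)$. If $T=0$, take $u=v=0$. Otherwise, the CI that splits $\mathbf W$ makes $T$ a rank-one matrix on $Dom(\mathbf W_1)\times Dom(\mathbf W_2)$. So $T=u\otimes v$ with $\mathbb M$-valued factors. Fix $t_2$ with $v(t_2)>0$. Apply the equations for $T$ to tuples that equal $t_2$ on $\mathbf W_2$, and divide by $v(t_2)^2$. This gives all the equations for $u$. The same argument applies to $v$.

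*Part 2.* Call a CI *relevant* if both its sides meet $\mathbf W$. For a relevant CI, the set $(\mathbf X\cup\mathbf Y)\cap\mathbf W$ is split. Every split subset of $\mathbf W$ lies in a set of this form. Hence $A$ is a pivot exactly when it lies in the conditioning set of every relevant CI. The equations of a relevant CI then concern each slice $A=a$ separately. The other CIs hold trivially on both $\mathbf W$ and $\mathbf W\setminus\{A\}$.

*Part 3.* Let $\Gamma$ be hierarchical, and let $\mathbf W$ be nonempty and not split. The union of its split subsets is empty or split, so it differs from $\mathbf W$. Thus $\mathbf W$ has a pivot, and the procedure cannot stop at a nonempty set.

Conversely, suppose only empty sets remain. We show, from the leaves of the recursion upward, that the split subsets of each set $\mathbf W$ encountered are closed under union. If a pivot $A$ was removed, they all lie in $\mathbf W\setminus\{A\}$, and induction applies. If $\mathbf W$ was divided, consider a union of two split subsets. Either it meets both parts and is split by the dividing CI, or it lies in one part and induction applies.

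There are at most $2|\mathbf V|$ steps, and the proof of Part 2 shows how to find pivots. ∎

**Proof of Lemma 4.4.** Put $J=80/\gamma^2$ and $s=J^4$. Normalize by setting
$$\mu=F(0)=\sum_j\|m_j\|,\qquad r=\rho/\mu\le1,\qquad y^*=u/L,\qquad f(y)=F(Ly)/\mu.$$
Then $\|y^*\|=1$ and $f(y^*)\le\min\{r,1-\gamma\}$. For an arbitrary $y\in\mathbb R^I$ write $d=\|y-y^*\|$, and for any function $g$ write $[g]=g(y)-g(y^*)$. We transform $f$ in four steps into a function that can be guessed.

*Step 1: Balancing.* Let $P$ be the least prime with $P\ge\max\{s,2n\}$. By Bertrand's postulate, $P\le2\max\{s,2n\}$. Divide the $j$th term of $F$ into $1+\lfloor P\|m_j\|/(2\mu)\rfloor$ equal terms. This gives at most $n+P/2\le P$ terms, and we add zero terms to obtain exactly $P$. Writing $\mathbb E$ for the average over $i\in\mathbb Z_P$, we get
$$f(y)=\mathbb E\|p_i-\lambda_iy\|,\qquad \|p_i\|\le2,\qquad\mathbb E\|p_i\|=1.$$
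The vectors $p_i\geq0$ are computed from the targets alone. The numbers $\lambda_i\ge0$ are unknown. The reverse triangle inequality gives
$$\mathbb E\big|\lambda_i-\|p_i\|\big|\le f(y^*)\le\min\{r,1-\gamma\}.\tag{2}$$
In particular $\mathbb E\lambda_i\ge\gamma$, and so
$$\gamma d\le\mathbb E\|\lambda_iy-\lambda_iy^*\|\le f(y)+f(y^*)\le[f]+2r.\tag{3}$$

*Step 2: Truncation.* Let $\lambda_i'=\min\{\lambda_i,J\}$ and $\kappa=\mathbb E(\lambda_i-\lambda_i')$. Define
$$f_1(y)=\mathbb E\|p_i-\lambda_i'y\|+\kappa\|y\|.$$
By (2), $\kappa\le r$, and the fraction of indices with $\lambda_i>J$ is at most $r/(J-2)\le2r/J$. For each such index,
$$0\le\|p_i-Jy\|+(\lambda_i-J)\|y\|-\|p_i-\lambda_iy\|\le2\|p_i\|\le4.$$
Hence $0\le f_1-f\le8r/J$ everywhere. It follows that
$$\big|[f_1]-[f]\big|\le8r/J,\qquad f_1(y^*)\le2r.\tag{4}$$

*Step 3: Sampling.* Choose $(\alpha,\beta)\in\mathbb Z_P^2$ uniformly, and let $i_t=\alpha+\beta t$ for $t=1,\dots,s$. These indices are uniform and pairwise independent. Write $\widehat{\mathbb E}$ for the average over them, and define
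$$f_2(y)=\widehat{\mathbb E}\|p_i-\lambda_i'y\|+\kappa\|y\|.$$

Give $I\times\mathbb R$ the product of counting measure and Lebesgue measure. For $z\in\mathbb R^I$, let $\Omega(z)$ be the set of pairs $(c,\xi)$ with $\xi$ between $y^*_c$ and $z_c$. Its measure is $\|z-y^*\|$. Checking each coordinate gives
$$\|z-y\|=\|z-y^*\|+d-2\,|\Omega(z)\cap\Omega(y)|.$$
In $L^2(I\times\mathbb R)$, put $h_i=\lambda_i'\,\mathbf 1_{\Omega(p_i/\lambda_i')}$, with $h_i=0$ if $\lambda_i'=0$. Then
$$\|p_i-\lambda_i'y\|-\|p_i-\lambda_i'y^*\|=\lambda_i'd-2\langle h_i,\mathbf 1_{\Omega(y)}\rangle.\tag{5}$$
Also $\|h_i\|_2^2=\lambda_i'\|p_i-\lambda_i'y^*\|$, so $\mathbb E\|h_i\|_2^2\le2Jr$ by (4).

Consider the three random quantities
$$|\widehat{\mathbb E}\lambda_i'-\mathbb E\lambda_i'|^2,\qquad\|\widehat{\mathbb E}h_i-\mathbb Eh_i\|_2^2,\qquad f_2(y^*).$$
By pairwise independence, the first two have means at most $J^2/s=J^{-2}$ and $2Jr/s\le rJ^{-2}$. The third has mean $f_1(y^*)\le2r$. By Markov's inequality, each exceeds four times its bound with probability at most $1/4$. We can therefore fix $(\alpha,\beta)$, independently of $y$, such that
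$$|\widehat{\mathbb E}\lambda_i'-\mathbb E\lambda_i'|\le\frac2J,\qquad\|\widehat{\mathbb E}h_i-\mathbb Eh_i\|_2\le\frac{2\sqrt r}J,\qquad f_2(y^*)\le8r.$$
Since $\|\mathbf 1_{\Omega(y)}\|_2=\sqrt d$, equation (5) and Cauchy–Schwarz give, for every $y$,
$$\big|[f_2]-[f_1]\big|\le\frac{2d+4\sqrt{rd}}J\le\frac{4(r+d)}J.\tag{6}$$

*Step 4: Rounding.* Each sampled index satisfies $\big|\lambda'_{i_t}-\|p_{i_t}\|\big|\le sf_2(y^*)\le8sr$. Round $\lambda'_{i_t}$ up to the nearest number $\|p_{i_t}\|+k_tr/J$ with $k_t$ an integer. Then $|k_t|\le8sJ$. Likewise round $\kappa$ up to $k_0r/J$, where $0\le k_0\le J$.

Let $g$ be $f_2$ with these rounded values. Then $|g(y)-f_2(y)|\le2r\|y\|/J$. Since $\|y\|\le1+d$ and $r\le1$,
$$\big|[g]-[f_2]\big|\le\frac{4(r+d)}J,\qquad g(y^*)\le9r.\tag{7}$$

*The list.* The function $G(x)=g(x/L)$ is an objective. It is determined by the input of the lemma and the integers $\alpha,\beta,k_0,\dots,k_s$. We list it for every choice of these integers, in the stated ranges, that gives nonnegative weights. There are at most $P^2(16sJ+1)^{s+1}$ choices, which gives the time bound.

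*The guarantee.* Take the $G$ constructed in Steps 1–4. Suppose $G(x)\le(1+1/J)G(u)$, and put $y=x/L$. Then $[g]\le9r/J$. Adding the errors in (4), (6) and (7), and then using (3), gives
$$[f]\le\frac{25r+16d}J\le\frac{57r+16[f]}{J\gamma}=\frac\gamma{80}\big(57r+16[f]\big).$$
Since $\gamma\le1$, this implies $[f]\le\frac{57}{64}\gamma r$. Multiplying by $\mu$ gives $F(x)-F(u)\le\gamma\rho$. ∎

**Proof of Proposition 4.5.** We use induction on $|\mathbf W|$. For $\mathbf W=\emptyset$, try every element of $\mathbb M\cap[0,H]$. By the proof of Lemma 3.4, a nonempty $\mathbf W$ has a pivot or is split.

*Pivot case.* The objective is a sum of objectives, one for each slice $A=a$. Apply the scheme for $\mathbf W\setminus\{A\}$ to each, with the same $H$ and $\varepsilon$. By Part 2 of Lemma 3.4, the outputs form a table in $\mathcal C(\mathbf W)$. Each slice of a competitor $u$ lies in $\mathcal C(\mathbf W\setminus\{A\})$ and has norm at most $H$. Summing the guarantees proves the claim.

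*Split case.* Let $\mathbf W_1,\mathbf W_2$ be as in Part 1 of Lemma 3.4, and write $F(T)=\sum_j\|M_j-w_jT\|$. Clear denominators, so that $F$ takes integer values on integer tables. If $F(0)=0$, return the zero table. Otherwise put $\gamma=\varepsilon/4$.

For a table $v\ge0$ on $Dom(\mathbf W_2)$,
$$F(x\otimes v)=\sum_j\sum_{t\in Dom(\mathbf W_2)}\|M_j(\cdot,t)-w_jv(t)\,x\|\tag{8}$$
is an objective in $x$ whose targets do not depend on $v$. Symmetrically, $F(x\otimes\cdot)$ is an objective for each fixed integer table $x\ge0$.

For every $L\in\{1,\dots,H\}$ and every $\rho\in\{\min(2^k,F(0)):k\ge0\}$, apply Lemma 4.4 to the targets in (8). For each objective $G$ in the resulting list, do the following.

1. Obtain $x$ from the scheme for $\mathbf W_1$, applied to $G$ with bound $H$ and accuracy $\gamma^2/80$.
2. Obtain $x'$ from the scheme for $\mathbf W_2$, applied to $F(x\otimes\cdot)$ with bound $H$ and accuracy $\gamma$.

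Return the best of the tables $x\otimes x'$ and the zero table. All of them lie in $\mathcal C(\mathbf W)$.

To prove the guarantee, let $T^*=u\otimes v$ minimize $F$ among the tables of $\mathcal C(\mathbf W)$ with norm at most $H$. If $F(T^*)\ge(1-\gamma)F(0)$, the zero table is within a factor $1/(1-\gamma)\le1+\varepsilon$.

Otherwise $T^*\ne0$. Its factors are integer tables, so $1\le\|u\|,\|v\|\le H$. Consider $L=\|u\|$ and the least enumerated $\rho\ge F(T^*)$. Then $\rho\le\max\{1,2F(T^*)\}$. For the $G$ supplied by Lemma 4.4, the first call returns an $x$ with
$$F(x\otimes v)\le F(T^*)+\gamma\rho.$$
If $F(T^*)=0$, the left side is a nonnegative integer below $1$, so it is $0$. In all cases, therefore, $F(x\otimes v)\le(1+2\gamma)F(T^*)$. The second call gives
$$F(x\otimes x')\le(1+\gamma)(1+2\gamma)F(T^*)\le(1+\varepsilon)F(T^*).$$

*Running time.* There are $2^{\mathrm{poly}(1/\varepsilon)}(\ell+H)^{O(1)}$ recursive calls, each with accuracy at least $\varepsilon^2/1280$. Their input lengths obey a bound of the same form, since the length of $x$ is at most the time used to compute it. Bounds of this form are preserved under composition, and the depth of the recursion is at most the constant $|\mathbf V|$. ∎

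**Proof of Proposition 4.6.** Choose split sets $\mathbf U_1,\mathbf U_2$ whose union $\mathbf W$ is not split. Enlarge $\mathbf U_2$ to a maximal split subset of $\mathbf W$, and choose $A\in\mathbf W\setminus\mathbf U_2$. Then $A\in\mathbf U_1$, and none of $\{A\}$, $\mathbf U_2\cup\{A\}$ and $\mathbf W$ is split.

We use distinct constants: $0$, one constant $e$ for each edge, and two constants $v,v'$ for each vertex. The set $B$ has a tuple $c_v$ for each vertex $v$, and a tuple $h_{v,e}$ for each edge $e$ and each endpoint $v$ of $e$. Each entry below is the value on every attribute of its column.

| | $A$ | $\mathbf U_1\setminus(\mathbf U_2\cup\{A\})$ | $\mathbf U_1\cap\mathbf U_2$ | $\mathbf U_2\setminus\mathbf U_1$ | $\mathbf V\setminus\mathbf W$ |
|---|---|---|---|---|---|
| $c_v$ | $v'$ | $v'$ | $v'$ | $v$ | $0$ |
| $h_{v,e}$ | $e$ | $0$ | $v$ | $v$ | $0$ |

Say that two tuples *conflict* if the set of attributes on which they differ is split. The next table covers all pairs. Here $v\ne w$, and $e\ne f$ where both occur.

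| Pair | Differ on | Conflict |
|---|---|---|
| $c_v,\ h_{v,e}$ | $\mathbf U_1$ | yes |
| $h_{v,e},\ h_{w,e}$ | $\mathbf U_2$ | yes |
| $h_{v,e},\ h_{v,f}$ | $\{A\}$ | no |
| $h_{v,e},\ h_{w,f}$ | $\mathbf U_2\cup\{A\}$ | no |
| $c_v,\ c_w$ or $c_v,\ h_{w,f}$ | $\mathbf W$ | no |

*From a cover to a repair.* A set without conflicts satisfies $\Gamma$. Indeed, if one side of (1) is nonzero, its two tuples do not conflict. So $\mathbf x=\mathbf x'$ or $\mathbf y=\mathbf y'$, and (1) is an identity.

Given a vertex cover $C$, delete $c_v$ for all $v\in C$. For each edge $e$, name its endpoints $v,w$ so that $v\in C$, and delete $h_{w,e}$. No conflict remains, and the cost is $|C|+|E|$.

*From a repair to a cover.* Let $B'$ be any bag repair, with cost $k$. If two conflicting tuples occur in $B'$, apply (1) for a CI that splits the set on which they differ. Both tuples obtained by exchanging their $\mathbf Y$-parts must then occur in $B'$. These differ from each other and from the original two.

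Let $C_0=\{v:B'(c_v)=0\}$. Let $k_e$ be the cost incurred on tuples with $A=e$. Then $k\ge|C_0|+\sum_ek_e$. For $e=vw$, the only tuples of $B$ with $A=e$ are $h_{v,e}$ and $h_{w,e}$. There are three cases.

- If neither occurs in $B'$, then $k_e\ge2$.
- If both occur, their conflict forces two new tuples with $A=e$, so $k_e\ge2$.
- If only one occurs, say $h_{v,e}$, then $k_e\ge1$. If in addition $v\notin C_0$, the conflict with $c_v$ forces a tuple that has $A=e$ and contains the constant $v'$. This tuple is not in $B$, so $k_e\ge2$.

Thus $k_e\ge1$ for every edge, and $k_e\ge2$ for every edge not covered by $C_0$. Adding one endpoint of each uncovered edge to $C_0$ gives a cover of size at most $k-|E|$. ∎

**Proof of Theorem 4.1.** (a) A minimal repair has norm at most $N+\mathrm{opt}(B)\le2N$. Apply Proposition 4.5 to $\mathbf V$ with $F(T)=\|B-T\|$, $H=2N$ and accuracy $1/\lceil1/\varepsilon\rceil$. The table $B$ has at most $N^{|\mathbf V|}$ entries, so the time bound follows.

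(b) In a graph of maximum degree three, $|E|\le3\tau(G)$. By Proposition 4.6, a $(1+\varepsilon)$-approximate repair yields a cover of size at most
$$\tau(G)+\varepsilon\big(|E|+\tau(G)\big)\le(1+4\varepsilon)\tau(G).$$
Take $\varepsilon_0=\varepsilon_1/4$ and apply (H2).

(c) Choose attributes $A,A'$ on opposite sides of some CI in $\Gamma$. Encode a $0/1$ matrix $M$ on these two attributes, keeping all others constant. On such tables, a CI with $A$ and $A'$ on opposite sides requires rank at most one, and every other CI holds trivially. So $\mathrm{opt}(B)$ is the minimum of $\|M-uv^{\mathsf T}\|$ over $\mathbb M$-valued $u,v$. Replacing the positive entries of $u$ and $v$ by $1$ does not increase the distance to $M$. Now apply (H1). ∎

**Proof of Theorem 4.7.** The slices $\mathbf Z=\mathbf z$ can be repaired independently. Consider a slice with nonzero rows $(a_i,b_i)$, and put $n_i=a_i+b_i$. Its zero rows can be left unchanged.

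By Section 7.1, the repairs of the slice have rows $t_i(p,q)$ with $t_i,p,q\in\mathbb N$. We run the algorithm twice, exchanging the two labels, so we may assume $p\ge1$ and $0\le q\le p$. For given $(p,q)$, the least cost of row $i$ is
$$c_i(p,q)=\min_{t\in\mathbb N}\big(|a_i-tp|+|b_i-tq|\big).$$

Since $q\le p$, the expression being minimized is nonincreasing for $t\le a_i/p$ and nondecreasing for $t\ge a_i/p$. Its minimum is therefore attained at $\lfloor a_i/p\rfloor$ or $\lfloor a_i/p\rfloor+1$. These two values do not depend on $q$. So $c_i(p,\cdot)$ is the minimum of two functions with at most two affine pieces each. In constant time we can partition $\{0,\dots,p\}$ into at most six intervals on which it is affine with integer coefficients.

If $p\ge2n_i$, every $t\ge1$ costs at least $p-a_i\ge n_i$, which is the cost of $t=0$. Hence the least cost of the slice for $(p,q)$ is
$$\sum_in_i+\sum_{i:\,p<2n_i}\big(c_i(p,q)-n_i\big).\tag{9}$$
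We can ignore values of $p$ for which the second sum is empty, since $c_i(1,q)\le n_i$ for every $i$.

Over all slices there are fewer than $2N$ pairs $(i,p)$ with $1\le p<2n_i$. For each pair and each of its intervals, create a record holding the left endpoint and the changes in slope and intercept there. Radix-sort these $O(N)$ records by slice, by $p$ and by endpoint. All three keys are integers at most $2N$, so this takes $O(N)$ operations.

A sweep through the records now gives, for each slice and each $p$, the affine form of (9) between consecutive endpoints. An affine function on an interval of integers is minimized at its first or last point. Evaluating these points finds an optimal $(p,q)$ for every slice in $O(N)$ operations in total. Each $t_i$ is then recovered in constant time. All numbers involved are polynomially bounded in $N$. ∎
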